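\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb E}\def\Pr{\mathbb P}\def\R{\mathbb R}
\def\bH{\mathbb H}\def\bK{\mathbb K}\def\bS{\mathbb S}
\def\cF{\mathcal F}\def\cN{\mathcal N}\def\cQ{\mathcal Q}
\def\cJ{\mathcal J}\def\cD{\mathcal D}\def\cX{\mathcal X}
\def\la{\langle}\def\ra{\rangle}\def\e{\varepsilon}\def\one{\mathbf 1}
\def\Var{\operatorname{Var}}

\begin{document}

\title{Spike Variations at Switching Controls:\\ A Second Order Adjoint Equation with Local Time\\ for Stochastic Volterra Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
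\maketitle

\begin{abstract}
On a non-convex control domain, an optimal control of a stochastic system may switch infinitely often. We show that these switchings contribute to the maximum principle at the same order as the second order adjoint process does. For stochastic Volterra integral equations with regular kernels and a compact control domain, we add a quadratic term with a parameter $\theta$ to the second order adjoint equation of Wang and Yong. This term is driven by a random measure whose singular part is the local time of the switching function. Solvability of the new equation together with the maximum condition is necessary for local optimality for every $\theta<1$. Solvability together with a uniformly strict maximum condition for some $\theta>1$ is necessary and sufficient for local optimality with growth that is quadratic in the $L^1$ distance of the controls and linear in the time for which the diffusion is changed. We assume smoothness in the state, bounded cost gradients along the reference pair, a margin condition, and existence of the above measure. The last two are verified for non-degenerate switching between two branches with the same diffusion. Neighborhoods are pathwise $L^1$ balls with a random weight. In an example, the conjugate time is the blow-up time of a Riccati equation of order $1/2$.
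\end{abstract}

\noindent{\bf Keywords.} Stochastic Volterra integral equations, spike variation, bang-bang control, local time, Jacobi condition, sufficient conditions.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 93E20, 60H20, 49K45, 49K30, 60J55.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\cF_t\}_{0\le t\le T}$. We study the controlled forward stochastic Volterra integral equation (FSVIE, for short)
\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^tb(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dW(s),\quad t\in[0,T],
\end{equation}
in $\R^n$, and the cost
\[
J(u)=\E\Big[h(X(T))+\int_0^Tg(s,X(s),u(s))ds\Big].
\]
The coefficients may be random. A control is a progressively measurable process with values in a compact set $U\subset\R^m$, which may be finite.

\medskip
\noindent{\bf Problem (C).} Minimize $J(u)$ over all controls $u$.
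\medskip

For stochastic differential equations (SDEs), Peng \cite{Peng} proved the maximum principle on non-convex domains by means of a second order adjoint equation. For FSVIEs, Yong \cite{Yong} treated convex domains, and Wang \cite{Wang} treated general ones with implicitly defined second order processes. Wang and Yong \cite{WY} then found the second order adjoint equation, and Hamaguchi \cite{Ham} covered a class of singular kernels. In these works a spike of length $\e$ produces a state variation $X_1^\e$ of order $\sqrt\e$, and the second order adjoint process represents
\begin{equation}\label{Eeps}
\E\Big[X_1^\e(T)^\top h_{xx}X_1^\e(T)+\int_0^TX_1^\e(s)^\top H_{xx}(s)X_1^\e(s)ds\Big].
\end{equation}
The adjoint equation is linear because the control is left unchanged after the spike.

The controller, however, observes $X_1^\e$ and can answer it. If the reference control switches later on, an answer of order $\sqrt\e$ costs only $O(\e)$, which is the order of \eqref{Eeps}. This leads to two questions. What does the maximum principle become when these answers are counted? Does the resulting condition imply local optimality?

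For ordinary differential equations, local optimality of switching controls is well understood. One varies the finitely many switching times, which leads to a quadratic form and to a Riccati equation with jumps. See Milyutin--Osmolovskii \cite{MO}, Agrachev--Stefani--Zezza \cite{ASZ}, Maurer--Osmolovskii \cite{MaO}, and recently Agrachev--Motta \cite{AM}. For partial differential equations, Christof--Wachsmuth \cite{CW} and Wachsmuth--Wachsmuth \cite{WW} obtained second order conditions containing an integral over the switching surface.

For stochastic systems, second order necessary conditions are due to Bonnans--Silva \cite{BS}, Zhang--Zhang \cite{ZZ} and Frankowska--Zhang--Zhang \cite{FZZ}, among others. Sufficient conditions in $L^\infty$ neighborhoods are given by L\"u--Zhang--Zhang \cite{LZZ}. These results concern small perturbations of the control values, or singular controls, and they do not detect switchings. The deterministic method is not available either. A stochastic switching function typically vanishes on a Cantor set, so there is no list of switching times to vary, and any variation has to be adapted.

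We answer both questions. To describe the result, consider an SDE whose reference control switches between two values with the same diffusion coefficient. Let $[b]$ and $[H_x]$ be the differences of $b$ and $H_x$ between these values, and let $L$ be the occupation density at zero of the difference of their Hamiltonians. The new adjoint equation is
\begin{equation}\label{intro}
\begin{aligned}
-dP={}&\big(b_x^\top P+Pb_x+\sigma_x^\top P\sigma_x+\sigma_x^\top\Lambda+\Lambda\sigma_x+H_{xx}\big)ds-\Lambda\,dW\\
&-\theta\big(P[b]+[H_x]^\top\big)\big(P[b]+[H_x]^\top\big)^\top dL,\qquad P(T)=h_{xx}.
\end{aligned}
\end{equation}
For $\theta=0$ this is Peng's equation. Theorem \ref{main} shows that the correct value is $\theta=1$, for FSVIEs and under hypotheses (H1)--(H4) below:
\begin{itemize}
\item A locally optimal control admits, for every $\theta\in[0,1)$, a bounded solution that satisfies the maximum condition.
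\item A control is locally optimal with the growth \eqref{growth} if and only if, for some $\theta>1$, there is a bounded solution for which the maximum condition is uniformly strict at the values that change the diffusion.
\end{itemize}
Local optimality refers to the pathwise neighborhoods of Definition \ref{def}. No convexity is assumed. The growth \eqref{growth} is the natural one when $U$ is finite or the diffusion is uncontrolled. To our knowledge, both assertions are new for SDEs as well.

We use two ideas of \cite{WY}: the auxiliary process to which It\^o's formula applies, and the analogy with linear-quadratic control. The use of a margin condition and of a second order expansion of a conjugate integral functional follows the deterministic theory \cite{CW,WW}. That uniform convexity yields solvability of a stochastic Riccati equation is known for ordinary linear-quadratic problems \cite{SXY}. The main new tool is Theorem \ref{track}. It replaces an arbitrary pattern of extra switchings by an \emph{adapted} control acting through the local time, with almost the same effect and almost no more cost.

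Section 2 contains the hypotheses and identifies the local time. Section 3 states an expansion of the cost, whose proof is postponed to Section 7. Section 4 represents the switchings, and Section 5 solves the new adjoint equation. The main theorem and two examples are in Section 6. Section 8 concludes.

\section{Preliminaries}

Below, $K$ is a generic constant, $\E_t=\E[\,\cdot\,|\cF_t]$, and $\Var$ denotes total variation. Fix $\alpha\in(\frac12,1]$ and let $\bH=H^\alpha(0,T;\R^n)$ be the Sobolev space. The evaluations $\Pi_s\xi=\xi(s)$ satisfy
\begin{equation}\label{Pi}
|\Pi_s|\le K,\qquad|\Pi_s-\Pi_r|\le K|s-r|^{\alpha-1/2}.
\end{equation}
We write $b(s,x,u)$ for the function $t\mapsto b(t,s,x,u)$, suitably extended to $t<s$, and likewise for $\sigma$. A reference state-control pair $(\bar X,\bar u)$ is fixed throughout.

\medskip
\noindent{\bf(H1)} $\varphi\in\bH$. Each of $f=b,\sigma$ is $\bH$-valued, progressively measurable and twice differentiable in $x$. The values $f(s,0,u)$ are bounded, and $f,f_x,f_{xx}$ are Lipschitz in $(x,u)$, uniformly in $(s,\omega)$.

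\medskip
\noindent{\bf(H2)} $g$ is progressively measurable and continuous in $u$, $h$ is $\cF_T$-measurable, and $\E[|h(0)|+\int_0^T\max_u|g(s,0,u)|ds]<\infty$. The derivatives $g_x,g_{xx},h_x,h_{xx}$ exist and are uniformly Lipschitz in $(x,u)$. Moreover, $h_x(\bar X(T))$ and $g_x(s,\bar X(s),\bar u(s))$ are bounded.
\medskip

For example, (H1) allows Lipschitz convolution kernels and the kernels $(t-s)^\beta$, $\beta\ge0$. Under (H1), the SDE in $\bH$
\begin{equation}\label{lift}
d\cX=b(s,\Pi_s\cX,u)ds+\sigma(s,\Pi_s\cX,u)dW,\qquad\cX(0)=\varphi,
\end{equation}
has Lipschitz coefficients, and $X(s)=\Pi_s\cX(s)$ solves \eqref{state}.

Define the Hamiltonian and the $\bH$-valued first order adjoint processes by
\begin{gather*}
H(s,x,u)=\la p(s),b(s,x,u)\ra+\la q(s),\sigma(s,x,u)\ra+g(s,x,u),\\
p(t)=\Pi_T^*h_x^\top+\int_t^T\Pi_s^*H_x(s)^\top ds-\int_t^Tq\,dW.
\end{gather*}
Omitted arguments are evaluated along $(\bar X,\bar u)$. This $H$ is the Hamiltonian of \cite{WY}. In the notation used there, $Y=H_x^\top$ and $q(s)=\Pi_T^*\zeta(s)+\int_s^T\Pi_t^*Z(t,s)dt$. We put
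\begin{gather*}
\delta f(s,u)=f(s,\bar X(s),u)-f(s,\bar X(s),\bar u(s)),\qquad f=b,\sigma,H,H_x,\\
A(s)=b_x(s)\Pi_s,\quad C(s)=\sigma_x(s)\Pi_s,\quad Q(s)=\Pi_s^*H_{xx}(s)\Pi_s,\quad G=\Pi_T^*h_{xx}\Pi_T.
\end{gather*}

We recall three standard estimates. Let $\tau\le\tau'$ be stopping times. First, if $\psi$ is continuous and adapted and $x=\psi+\int_\tau^\cdot Ax\,ds+\int_\tau^\cdot(Cx+\gamma)dW$ on $[\tau,T]$, then
\begin{equation}\label{fwd}
\E_\tau\sup|x|^j\le K_j\,\E_\tau\Big[\sup|\psi|^j+\Big(\int_\tau^T|\gamma|^2ds\Big)^{j/2}\Big],\qquad j\ge2.
\end{equation}
Second, let $(Y,Z)$ be a square integrable solution of a Hilbert space valued backward SDE (BSDE) $-dY=F\,ds+dV-Z\,dW$ on $[\tau,\tau']$, with $|F|\le K(|Y|+|Z|)$. Then
\begin{equation}\label{bwd}
\E_\tau\Big[\sup|Y|^2+\int_\tau^{\tau'}|Z|^2ds\Big]\le K\E_\tau\big[|Y(\tau')|^2+\Var(V)^2\big].
\end{equation}
Third, say that a continuous increasing adapted process $V$ has \emph{potential bounded by $c$} if $\E_t[V(T)-V(t)]\le c$ for all $t$. The bound then holds at stopping times as well. The energy inequalities \cite[Chapter VI]{DM} give, for continuous adapted $Z\ge0$ and integers $j\ge1$,
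\begin{equation}\label{energy}
\E_\tau\int_\tau^TZ\,dV\le c\,\E_\tau\sup_{[\tau,T]}Z,\qquad\E_\tau[V(T)-V(\tau)]^j\le j!\,c^j.
\end{equation}
Set $\pi=1+|q|$. By (H2) and \eqref{bwd}, $p$ is bounded and $\int_0^\cdot\pi^2ds$ has bounded potential. Also $|Q|\le K\pi$.

We now describe the switchings. Write $u\sim u'$ if $\sigma(s,x,u)=\sigma(s,x,u')$ for all $(s,x,\omega)$, and let
\[
U(s)=\{u\in U:u\sim\bar u(s)\}.
\]
This is a compact set. Let $\bK=\bH\times\R^n$, and denote the components of $y\in\bK$ by $[y]_1,[y]_2$. The effect of using a value $u\in U(s)$ is recorded by
\[
\mu(s,u)=\big(\delta b(s,u),\,\delta H_x(s,u)^\top\big)\in\bK.
\]
Since $q$ drops out of $\delta H_x$ on $U(s)$, we have $|\mu(s,u)|\le K|u-\bar u(s)|$ there. Put
\[
\Phi(s,y)=\max_{u\in U(s)}\big[\la y,\mu(s,u)\ra-\delta H(s,u)\big],\qquad
\Psi(s,a)=\max_{u\in U(s)}\big[a|u-\bar u(s)|-\delta H(s,u)\big].
\]
Both are non-negative, and $\Phi(s,\cdot)$ is convex and Lipschitz. Let $\hat u(s,y)$ be a maximizer for $\Phi(s,y)$ that is jointly measurable in $y$ and (progressively) in $(s,\omega)$.

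\medskip
\noindent{\bf(H3)} (Margin.) $\E_t\int_t^T\Psi(s,a)ds\le Ka^2$ for all $t\in[0,T]$ and $a>0$.

\medskip
\noindent{\bf(H4)} (Curvature.) There are a continuous increasing adapted process $N$ with $N(0)=0$ and bounded potential, and a predictable process $M$ of self-adjoint operators on $\bK$ with $0\le M\le I$, such that
\[
\varpi(t,a):=\sup_{r\le t}\ \sup_{0<|y|\le a}\frac1{|y|^2}\Big|\int_0^r\Phi(s,y)ds-\frac12\int_0^r\la M(s)y,y\ra dN(s)\Big|
\]
satisfies $\varpi(T,a)\to0$ almost surely as $a\downarrow0$.
\medskip

Hypothesis (H3) implies $\delta H\ge0$ on $U(s)$, which is part of the known maximum principle. Hence $\Phi(s,0)=\Psi(s,0)=0$. Hypothesis (H4) asks for a second order expansion of $\Phi$ only after integration in time, so the measure $M\,dN$ may be singular. The next result identifies this measure.

\begin{proposition}\label{loc}
Let {\rm(H1)--(H2)} hold. Suppose that $U(s)$ is the union of two progressively measurable compact sets $U_0(s),U_1(s)$, on which $H(s,u):=H(s,\bar X(s),u)$ has minimizers $u_i(s)$ with
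\[
H(s,u)-H(s,u_i(s))\ge c|u-u_i(s)|^2,\qquad u\in U_i(s),
\]
for a constant $c>0$. Suppose that, near $u_i(s)$, the set $U_i(s)$ is a point or a $C^2$ manifold on which $H$ is $C^2$ and $\mu$ is $C^1$. Let $\bar u(s)$ be whichever of $u_0(s),u_1(s)$ has the smaller Hamiltonian, and put
\[
\Sigma(s)=H(s,u_1(s))-H(s,u_0(s)),\qquad\nu(s)=\mu(s,u_1(s))-\mu(s,u_0(s)).
\]
Assume that $\nu$ is continuous, that $\Sigma$ has a jointly continuous occupation density $L(t,z)$, and that $\E_t\int_t^T\one_{\{|\Sigma|\le a\}}ds\le Ka$ for all $t$ and $a$. Then {\rm(H3)--(H4)} hold, with
\begin{equation}\label{MdN}
M\,dN=\mu_uH_{uu}^{-1}\mu_u^*\,ds+\nu\otimes\nu\,L(ds,0).
\end{equation}
The derivatives are taken in a chart at $\bar u(s)$, and the first term is zero at an isolated point.
\end{proposition}

\begin{proof}
We have $\Psi(s,a)\le a^2/(4c)+Ka\one_{\{|\Sigma|\le Ka\}}$, which gives (H3). Define $\Phi_i$ like $\Phi$, with $(U_i,u_i)$ in place of $(U(s),\bar u)$. Then $0\le\Phi_i\le K|y|^2$. The maximizers lie within $K|y|$ of $u_i$, so Taylor's formula gives $\Phi_i(s,y)=\frac12\la\mu_uH_{uu}^{-1}\mu_u^*y,y\ra+o(|y|^2)$, with derivatives at $u_i$.

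Where $\Sigma>0$ we have $\Phi=\max\{\Phi_0,\Phi_1+\la y,\nu\ra-\Sigma\}$, and there is a symmetric formula where $\Sigma<0$. So if $u_i=\bar u$ and $|y|\le1$, then
\[
\Phi(s,y)=\Phi_i(s,y)+\phi\big(\Sigma,\la y,\nu\ra\big)+O(|y|^2)\one_{\{|\Sigma|\le K|y|\}},\qquad\phi(z,r)=(r\operatorname{sgn}z-|z|)^+.
\]
Dominated convergence handles the first and third terms. For the second, the occupation formula gives
\[
a^{-2}\int_0^t\phi\big(\Sigma,a\la y,\nu\ra\big)ds=\int_{-K}^K\int_0^t\phi\big(z,\la y,\nu(s)\ra\big)L(ds,az)\,dz.
\]
The integrands are equicontinuous in $s$, $L(\cdot,az)\to L(\cdot,0)$ uniformly, and $\int\phi(z,r)dz=r^2/2$. Hence this converges to $\frac12\int_0^t\la y,\nu\ra^2L(ds,0)$, uniformly in $t$ and $|y|\le1$. Finally, $L(\cdot,0)$ has bounded potential by Fatou's lemma, and we may take $N(t)=K(t+L(t,0))$.
\end{proof}

The assumptions on $\Sigma$ hold, for example, if $d\Sigma=\beta\,ds+\gamma\,dW$ with $\beta,\gamma,1/\gamma$ bounded and $\gamma$ continuous. This follows from Tanaka's formula and the continuity of local times \cite[Chapter VI]{RY}.

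For a control $u$ we use the notation
\begin{gather*}
\chi^u=\one_{\{u(s)\notin U(s)\}},\qquad\mu^u=(1-\chi^u)\mu(s,u(s)),\qquad\Gamma^u=(1-\chi^u)\delta H(s,u(s)),\\
\gamma^u=\delta\sigma(s,u(s)),\qquad\rho(u)^2=\Big(\int_0^T|u-\bar u|ds\Big)^2+\int_0^T\chi^uds.
\end{gather*}
Note that $|\gamma^u|\le K\chi^u$.

\begin{definition}\label{def}
A \emph{weight} is a progressively measurable $w\ge0$ with $\int_0^Tw\,ds<\infty$ almost surely. Let
\[
\cN(w)=\Big\{u:\int_0^Tw\,\big(|u-\bar u|+\chi^u\big)ds\le1\ \text{ a.s.}\Big\}.
\]
We call $\bar u$ \emph{locally optimal} if it minimizes $J$ on some $\cN(w)$. We say that it has \emph{quadratic growth} if, for some weight $w$ and some $\kappa>0$,
\begin{equation}\label{growth}
J(u)\ge J(\bar u)+\kappa\,\E\rho(u)^2,\qquad u\in\cN(w).
\end{equation}
\end{definition}

Every solution of Problem (C) is locally optimal. Weights may be added, since $\cN(w+w')\subset\cN(w)\cap\cN(w')$. Example \ref{ex2} shows why random weights are needed.

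\section{Expansion of the Cost Functional}

For a control $u$, let $x^u$ solve
\[
dx=(Ax+[\mu^u]_1)ds+(Cx+\gamma^u)dW,\qquad x(0)=0.
\]
By \eqref{fwd}, $\E\sup|x^u|^j\le K_j\E\rho(u)^j$. Set
\begin{equation}\label{cJ}
\cJ(u)=\E\Big\{\tfrac12\la Gx^u(T),x^u(T)\ra+\int_0^T\Big[\tfrac12\la Qx^u,x^u\ra+\la[\mu^u]_2,\Pi_sx^u\ra+\delta H(s,u(s))\Big]ds\Big\}.
\end{equation}
We need an expansion that is uniform on a whole neighborhood. Its proof is given in Section 7.

\begin{theorem}\label{exp}
Let {\rm(H1)--(H2)} hold. For $0<\lambda\le1$ and $u\in\cN(\pi^2/\lambda^2)$,
\[
|J(u)-J(\bar u)-\cJ(u)|\le K\lambda\,\E\rho(u)^2.
\]
\end{theorem}

The margin condition controls the right-hand side.

\begin{lemma}\label{margin}
Under {\rm(H1)--(H3)}, every control satisfies $\E\rho(u)^2\le K\cD(u)$, where
\[
\cD(u)=\E\int_0^T(\Gamma^u+\chi^u)ds.
\]
\end{lemma}

\begin{proof}
Let $\ell(t)=\int_0^t(1-\chi^u)|u-\bar u|ds$. For $c>0$, the definition of $\Psi$ gives
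\[
\frac c2\ell(T)^2=\int_0^Tc\,\ell\,d\ell\le\int_0^T\Gamma^uds+\int_0^T\Psi(s,c\ell(s))ds.
\]
Apply (H3) with $a=c2^{j+1}$ at the first time $\ell$ exceeds $2^j$, for each $j\in\mathbb Z$. The expectation of the last integral is then at most
\[
Kc^2\sum_j4^{j+1}\Pr(\ell(T)>2^j)\le Kc^2\E\ell(T)^2.
\]
Choose $c$ small, and note that $\rho(u)^2\le2\ell(T)^2+K\int_0^T\chi^uds$.
\end{proof}

\section{Representation of the Switchings}

From now on (H1)--(H4) hold. Write $|y|_M^2=\la My,y\ra$. A \emph{response} is a predictable $\bK$-valued process $y$ with $\E\int_0^T|y|_M^2dN<\infty$. Bounded step processes are dense among responses for this seminorm. Every response satisfies
\begin{equation}\label{var}
\E_\tau\Big(\int_\tau^T|My|dN\Big)^2\le K\E_\tau\int_\tau^T|y|_M^2dN.
\end{equation}
Indeed, $V=\int_\tau^\cdot|My|dN$ satisfies $V(T)^2\le2(\int V^2dN)^{1/2}(\int|y|_M^2dN)^{1/2}$. After stopping $V$, we apply the Cauchy--Schwarz inequality and \eqref{energy}.

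We will show that deviations within $U(s)$ and responses are asymptotically interchangeable. The effect $\mu^uds$ corresponds to $My\,dN$, and the cost $\Gamma^uds$ corresponds to $\frac12|y|_M^2dN$. The first lemma passes from responses to controls.

\begin{lemma}\label{grad}
If $r\le t$, $\varpi(t,a)\le1$ and $|y|\le a/2$, then
\[
\Big|\int_r^t\mu(s,\hat u(s,y))ds-\int_r^tM(s)y\,dN(s)\Big|\le(10+N(t))\sqrt{\varpi(t,a)}\,|y|.
\]
\end{lemma}

\begin{proof}
The first integral $v$ is a subgradient at $y$ of the convex function $F=\int_r^t\Phi(s,\cdot)ds$. Let $S=\int_r^tM\,dN$ and $\varpi=\varpi(t,a)$. Then $|F(z)-\frac12\la Sz,z\ra|\le2\varpi|z|^2$ for $|z|\le a$. In particular $v=0$ if $y=0$. Otherwise, for a unit vector $z$ and $0<\lambda\le1$,
\[
\lambda|y|\la v,z\ra\le F(y+\lambda|y|z)-F(y)\le\lambda|y|\la Sy,z\ra+\big(\tfrac12\lambda^2N(t)+10\varpi\big)|y|^2.
\]
Take $\lambda=\sqrt\varpi$, or let $\lambda\downarrow0$ if $\varpi=0$.
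\end{proof}

The other direction is harder. The control may oscillate arbitrarily, the measures $ds$ and $dN$ may be mutually singular, and the response must not anticipate.

\begin{theorem}\label{track}
For each $\lambda\in(0,1]$ there is a weight $w$ with the following property. For every $u\in\cN(w)$ there is a response $y$ such that, almost surely,
\begin{align}
\frac12\int_0^T|y|_M^2dN&\le\int_0^T\Gamma^uds+\lambda\Big(\int_0^T|\mu^u|ds\Big)^2,\label{t1}\\
\sup_t\Big|\int_0^t\mu^uds-\int_0^tMy\,dN\Big|^2&\le\lambda\Big[\int_0^T\Gamma^uds+\Big(\int_0^T|\mu^u|ds\Big)^2\Big].\label{t2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1. Localization.} For $k\ge1$ let $R_k=2^{k+1}/\lambda$, and choose $\e_k\in(0,1]$ with
\[
(10+k)\sqrt{\e_k}\,R_k^2(1+kR_k)\le\lambda.
\]
By (H4) there is $a_k>0$ with $\Pr(\varpi(T,a_k)>\e_k)\le2^{-k}$. The process $\varpi(\cdot,a_k)$ is adapted, increasing and left-continuous. Let
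\[
\tau_k'=\inf\{t:\varpi(t,a_k)>\e_k\text{ or }N(t)>k\}\wedge T,\qquad\tau_0=0,\quad\tau_k=\tau_{k-1}\vee\tau_k'.
\]
By the Borel--Cantelli lemma, $\tau_k=T$ for all large $k$, almost surely. On $I_k=(\tau_{k-1},\tau_k]$ we have $\varpi(t,a_k)\le\e_k$ and $N(t)\le k$. Take $w=K\sum_k(R_k/a_k)\one_{I_k}$, with $K$ so large that every $u\in\cN(w)$ satisfies
\[
R_k\ell_k\le a_k/2,\qquad\text{where }\ell_k=\int_{I_k}|\mu^u|ds.
\]

\emph{Step 2. A high gain feedback.} On $I_k$, define $y$ pathwise by the linear equation
\begin{equation}\label{gain}
dy=R_k\big(\mu^uds-My\,dN\big),\qquad y(\tau_{k-1}+)=0.
\end{equation}
The resulting process is adapted and left-continuous. Since $0\le M\le I$,
\begin{equation}\label{ybd}
\sup_{I_k}|y|\le R_k\ell_k,\qquad\Var_{I_k}(y)\le R_k(1+kR_k)\ell_k.
\end{equation}
For $t\in I_k$, equation \eqref{gain} and the definition of $\Phi$ give
\begin{equation}\label{en}
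\frac{|y(t)|^2}{2R_k}+\int_{\tau_{k-1}}^t|y|_M^2dN=\int_{\tau_{k-1}}^t\la y,\mu^u\ra ds\le\int_{\tau_{k-1}}^t\big[\Gamma^u+\Phi(s,y(s))\big]ds.
\end{equation}

\emph{Step 3. The last integral.} The path $y$ is Lipschitz on $I_k$ with respect to the clock $r+N(r)$. Along a Lipschitz path, the chain rule for a convex Lipschitz function holds with any choice of subgradients (see \cite[Lemma 3.3]{Br}). Thus, for fixed $s\in I_k$,
\[
\Phi(s,y(s))=\int_{\tau_{k-1}}^s\la\mu(s,\hat u(s,y(r))),dy(r)\ra,\qquad
\tfrac12\la M(s)y(s),y(s)\ra=\int_{\tau_{k-1}}^s\la M(s)y(r),dy(r)\ra.
\]
By Fubini's theorem,
\begin{align*}
&\int_{\tau_{k-1}}^t\Phi(s,y(s))ds-\frac12\int_{\tau_{k-1}}^t|y|_M^2dN\\
&\qquad=\int_{\tau_{k-1}}^t\Big\la\int_r^t\mu(s,\hat u(s,y(r)))ds-\int_r^tM(s)y(r)dN(s),\ dy(r)\Big\ra.
\end{align*}
By Lemma \ref{grad}, \eqref{ybd} and the choice of $\e_k$, this is at most $\lambda\ell_k^2$. So \eqref{en} yields
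\[
\frac{|y(t)|^2}{2R_k}+\frac12\int_{\tau_{k-1}}^t|y|_M^2dN\le D_k:=\int_{I_k}\Gamma^uds+\lambda\ell_k^2.
\]
Summing over $k$ gives \eqref{t1}, and shows that $y$ is a response. By \eqref{gain}, the difference in \eqref{t2} changes on $(\tau_{k-1},t]$ by $y(t)/R_k$, whose norm is at most $(2D_k/R_k)^{1/2}$. Since $\sum_k2/R_k=\lambda$, the Cauchy--Schwarz inequality gives \eqref{t2}.
\end{proof}

\section{Solvability of the Second Order Adjoint Equation}

Let $\bS$ be the Hilbert space of self-adjoint Hilbert--Schmidt operators on $\bH$. For $\theta\ge0$, the \emph{second order adjoint equation} is
\begin{equation}\label{Ric}
\begin{aligned}
P(t)=G&+\int_t^T\big(A^*P+PA+C^*PC+C^*\Lambda+\Lambda C+Q\big)ds\\
&-\theta\int_t^T\Theta^*M\Theta\,dN-\int_t^T\Lambda\,dW,
\end{aligned}
\end{equation}
where $\Theta(s)\xi=(P(s)\xi,\Pi_s\xi)\in\bK$. A \emph{solution} consists of a bounded continuous adapted $\bS$-valued process $P$ and a progressively measurable $\bS$-valued process $\Lambda$ with $\E\int_0^T|\Lambda|^2ds<\infty$.

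Let $\tau$ be a stopping time, $\xi\in L^2(\cF_\tau;\bH)$, $y$ a response, and $\gamma$ a bounded progressively measurable process. Consider
\begin{gather}
dx=Ax\,ds+[My]_1dN+(Cx+\gamma)dW,\qquad x(\tau)=\xi,\label{acc}\\
F=\la Gx(T),x(T)\ra+\int_\tau^T\la Qx,x\ra ds+2\int_\tau^T\la[My]_2,\Pi_sx\ra dN.\notag
\end{gather}
For $\gamma=0$ and $\theta>0$, define
\[
\cQ^\theta_\tau(\xi,y)=\E_\tau\Big[F+\frac1\theta\int_\tau^T|y|_M^2dN\Big].
\]
By \eqref{fwd}, \eqref{energy} and \eqref{var}, this is a continuous $L^1(\Omega)$-valued function of the response $y$.

\begin{lemma}\label{ito}
If $(P,\Lambda)$ solves \eqref{Ric} on $[\tau,T]$, then
\begin{equation}\label{sq}
\begin{aligned}
\E_\tau F=\la P(\tau)\xi,\xi\ra&+\E_\tau\int_\tau^T\big[\theta|\Theta x|_M^2+2\la My,\Theta x\ra\big]dN\\
&+\E_\tau\int_\tau^T\big[\la P\gamma,\gamma\ra+2\la(PC+\Lambda)x,\gamma\ra\big]ds.
\end{aligned}
\end{equation}
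In particular, for $\theta>0$,
\begin{equation}\label{sq2}
\cQ_\tau^\theta(\xi,y)=\la P(\tau)\xi,\xi\ra+\frac1\theta\E_\tau\int_\tau^T|y+\theta\Theta x|_M^2dN.
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\la Px,x\ra$. The supremum of this process is integrable. By \eqref{energy} and \eqref{var}, its finite variation part has integrable variation. Hence the local martingale part is a martingale.
\end{proof}

For $\theta=0$, equation \eqref{Ric} is linear, and it has a unique solution, which is bounded by \eqref{bwd}. Take $\xi=0$, $y=0$ and $\gamma=\delta\sigma\one_{[\tau,\tau+\e]}$ in \eqref{sq}. Then \eqref{Eeps} equals $\E\int_\tau^{\tau+\e}\la P\delta\sigma,\delta\sigma\ra ds+o(\e)$. So for $\theta=0$, the operator $P$ represents the same quadratic form as the four adjoint processes of \cite{WY}.

A bound on $P$ in operator norm would not be enough to produce $\Lambda$. The Volterra structure gives a better bound, because the cost involves $x$ only through point evaluations.

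\begin{lemma}\label{HS}
If $S$ is a bounded self-adjoint operator on $\bH$ and $|\la S\xi,\xi\ra|\le c\|\xi\|_\infty^2$ for all $\xi$, then $|S|_\bS\le Kc$.
\end{lemma}

\begin{proof}
Let $(f_i)$ be an orthonormal basis of $\bH$. Let $Z=\sum_{i\le l}g_if_i$ with independent standard Gaussian $g_i$, and let $Z'$ be an independent copy. By \eqref{Pi}, $\E|Z(s)|^2\le K$ and $\E|Z(s)-Z(r)|^2\le K|s-r|^{2\alpha-1}$. Kolmogorov's criterion gives $\E\|Z\|_\infty^2\le K$, uniformly in $l$. By polarization, $|\la S\xi,\xi'\ra|\le2c\|\xi\|_\infty\|\xi'\|_\infty$. Hence $\sum_{i,j\le l}\la Sf_i,f_j\ra^2=\E\la SZ,Z'\ra^2\le Kc^2$.
\end{proof}

\begin{theorem}\label{solv}
Suppose that $\cQ_0^{\theta_0}(0,y)\ge0$ for all responses $y$. Then \eqref{Ric} has a solution for each $\theta\in(0,\theta_0)$, and this solution satisfies
\begin{equation}\label{value}
\la P(\tau)\xi,\xi\ra=\operatorname*{ess\,inf}_y\cQ_\tau^\theta(\xi,y).
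\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. An a priori bound.} Apply the hypothesis to $\one_B\one_{(\tau,T]}y$ with $B\in\cF_\tau$. This gives
\[
\cQ_\tau^\theta(0,y)\ge\Big(\frac1\theta-\frac1{\theta_0}\Big)\E_\tau\int_\tau^T|y|_M^2dN.
\]
Let $x^0$ solve \eqref{acc} with $y=0$ and $\gamma=0$. Since $|A\xi|+|C\xi|\le K\|\xi\|_\infty$, estimate \eqref{fwd} for $x^0-\xi$ gives $\E_\tau\sup_s|\Pi_sx^0(s)|^2\le K\|\xi\|_\infty^2$. By \eqref{energy} and \eqref{var}, the terms of $\cQ^\theta_\tau(\xi,y)$ that are bilinear in $(\xi,y)$ are bounded by $K\|\xi\|_\infty(\E_\tau\int_\tau^T|y|_M^2dN)^{1/2}$. Therefore
\[
\cQ_\tau^\theta(\xi,y)\ge-K\|\xi\|_\infty^2,\qquad\cQ_\tau^\theta(\xi,0)\le K\|\xi\|_\infty^2.
\]
By Lemma \ref{HS}, there is a constant $R\ge|G|_\bS$ with the following property. Any operator whose quadratic form is the minimum of $\cQ_\tau^\theta(\xi,\cdot)$ over a class of responses containing $0$ has norm at most $R$ in $\bS$.

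\emph{Step 2. A bounded clock.} Replace $N$ by $N\wedge k$. By \eqref{bwd}, there is $R'$ such that a solution of the linear part of \eqref{Ric} on a stochastic interval is bounded by $R'$, whenever its terminal value is bounded by $R$ and it carries an extra source of variation at most $1$. In the $dN$ term of \eqref{Ric}, replace $P$ by its projection onto the ball of radius $R'$ in $\bS$. The coefficients are now Lipschitz with respect to the bounded clock $s+N(s)\wedge k$. The usual contraction argument, with an exponential weight in this clock, gives a square integrable solution $(P^k,\Lambda^k)$.

Choose $\eta>0$ so that the truncated $dN$ term has variation at most $1$ while $N$ increases by $\eta$. Cut $[0,T]$ at the finitely many times when $N\wedge k$ first reaches a multiple of $\eta$. We show by backward induction over these intervals that $|P^k|\le R$.

Suppose that this holds from the right end of an interval onwards. Then $|P^k|\le R'$ on the interval, so the truncation is inactive there. Hence \eqref{sq2} holds for every stopping time $\tau$ in the interval and every response that vanishes after $N$ reaches $k$. The feedback $y=-\theta\Theta x$, used until that time, is such a response, because the closed-loop equation is linear with bounded coefficients and a bounded clock. Thus $\la P^k(\tau)\xi,\xi\ra$ is the minimum of $\cQ^\theta_\tau(\xi,\cdot)$ over this class. Step 1 and path continuity give $|P^k|\le R$ on the interval.

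\emph{Step 3. The limit.} The classes of responses increase with $k$. So $P^k(t)$ decreases to a limit $P(t)$, simultaneously for all $t$. The differences $\Delta_k=P^k-P$ tend to zero weakly in $\bS$, and $0\le\Delta_k\le\Delta_1$. Hence $|\Delta_k|_\bS^2\le\operatorname{tr}(\Delta_k\Delta_1)\to0$. Since $N(T)\in L^2$, the $dN$ terms converge in variation in $L^2$, by dominated convergence. By \eqref{bwd}, $(P^k,\Lambda^k)$ converges to a solution of \eqref{Ric}. In \eqref{value}, the inequality $\le$ follows from \eqref{sq2}, and $\ge$ follows from Step 2.
\end{proof}

By \eqref{sq2}, the solution \eqref{value} is the largest solution of \eqref{Ric}. It decreases as $\theta$ increases.

\section{The Maximum Principle and Its Converse}

\subsection{The main theorem for FSVIEs}

For a solution of \eqref{Ric} and $\e\ge0$, the \emph{maximum condition} reads
\begin{equation}\label{max}
\delta H(s,v)+\tfrac12\la P(s)\delta\sigma(s,v),\delta\sigma(s,v)\ra\ge\e\one_{\{v\notin U(s)\}}\qquad\forall v\in U,\quad\text{a.e. }s,\ \text{a.s.}
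\end{equation}

\begin{theorem}\label{main}
Let {\rm(H1)--(H4)} hold.

{\rm(i)} If $\bar u$ is locally optimal, then for every $\theta\in[0,1)$, equation \eqref{Ric} has a solution that satisfies \eqref{max} with $\e=0$.

{\rm(ii)} The control $\bar u$ has quadratic growth \eqref{growth} if and only if, for some $\theta>1$, equation \eqref{Ric} has a solution that satisfies \eqref{max} with some $\e>0$.
\end{theorem}

The case $\theta=0$ of (i) is the maximum principle of \cite{WY}. Both necessity assertions follow from the next proposition.

\begin{proposition}\label{nec}
Let $\theta_0\ge1$ and $\e\ge0$, and suppose that
\begin{equation}\label{G}
J(u)-J(\bar u)\ge\E\int_0^T\big[(1-\theta_0^{-1})\Gamma^u+\e\chi^u\big]ds,\qquad u\in\cN(w).
\end{equation}
Then for every $\theta\in[0,\theta_0)$, equation \eqref{Ric} has a solution that satisfies \eqref{max}.
\end{proposition}

\begin{proof}
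\emph{Step 1. A spike followed by a response.} Fix $v\in U$ and put $D(s)=(\delta H(s,v)-\e)\one_{\{v\notin U(s)\}}$. Let $\tau<T$ be a Lebesgue point of $s\mapsto(\delta\sigma(s,v),D(s))$ in $L^2(\Omega;\bH)\times L^1(\Omega)$. Fix $B\in\cF_\tau$ and a bounded step response $y$. For small $a>0$, set
\[
\tau_a=\tau+a^2,\qquad\zeta_a=a^{-1}\big(W(\tau_a)-W(\tau)\big).
\]
Define
\[
u^a(s)=\begin{cases}v&\text{on }B,\text{ if }\tau<s\le\tau_a\text{ and }v\notin U(s),\\
\hat u(s,a\zeta_ay(s))&\text{on }B,\text{ if }s>\tau_a,\\
\bar u(s)&\text{otherwise.}\end{cases}
\]
Let $c=Ka(1+|\zeta_a|)$ with $K$ large. For $s>\tau_a$, the maximizing property gives $\Gamma^{u^a}\le c|u^a-\bar u|$. By the definition of $\Psi$, it follows that
\[
\Gamma^{u^a}\le c|u^a-\bar u|\le\Psi(s,2c).
\]
Apply (H3) and \eqref{energy} conditionally on $\cF_{\tau_a}$. We find that
\begin{equation}\label{mom}
a^{-1}\rho(u^a),\quad a^{-1}\sup|x^{u^a}|,\quad a^{-2}\int_0^T\Gamma^{u^a}ds\quad\text{are bounded in every }L^j(\Omega).
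\end{equation}

\emph{Step 2. The limit of the cost.} Apply Lemma \ref{grad} and (H4) on each step of $y$. Use also the identity $\delta H(s,\hat u(s,z))=\la z,\mu(s,\hat u(s,z))\ra-\Phi(s,z)$. In probability,
\begin{gather}
\sup_{t\ge\tau_a}\Big|a^{-1}\int_{\tau_a}^t\mu^{u^a}ds-\one_B\zeta_a\int_{\tau_a}^tMy\,dN\Big|\to0,\label{c1}\\
a^{-2}\int_0^T\Gamma^{u^a}ds-\tfrac12\one_B\zeta_a^2\int_\tau^T|y|_M^2dN\to0.\notag
\end{gather}
By \eqref{mom}, both limits hold in $L^2$ as well.

Let $x$ and $F$ be as in \eqref{acc}, with $\xi=\delta\sigma(\tau,v)$ and $\gamma=0$. By the choice of $\tau$, we have $a^{-1}x^{u^a}(\tau_a)-\one_B\zeta_ax(\tau_a)\to0$ in $L^2$. By \eqref{fwd} and \eqref{c1}, the same convergence holds uniformly on $[\tau_a,T]$.

Let $j(u)$ be the random variable in braces in \eqref{cJ}, minus the integral in \eqref{G}. Its term containing $[\mu^{u^a}]_2$ passes to the limit. Indeed, $\Pi_sx(s)$ is continuous, and the integrators in \eqref{c1} tend to zero uniformly with variation bounded in probability. Consequently, in probability,
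\begin{equation}\label{c2}
a^{-2}j(u^a)-\one_B\Big[D(\tau)+\tfrac12\zeta_a^2\Big(F+\frac1{\theta_0}\int_\tau^T|y|_M^2dN\Big)\Big]\to0.
\end{equation}

\emph{Step 3. Entering the neighborhood.} Fix $\lambda\in(0,1]$ and let $w'=w+\pi^2/\lambda^2$. Let $\tilde u^a$ equal $u^a$ until $\int_0^\cdot w'(|u^a-\bar u|+\chi^{u^a})ds$ reaches $1$, and equal $\bar u$ afterwards. Then $\tilde u^a\in\cN(w')$. The process $|u^a-\bar u|+\chi^{u^a}$ is bounded and tends to zero in measure, and $w'$ is pathwise integrable. So $\tilde u^a=u^a$ with probability tending to one.

Hence \eqref{c2} holds for $\tilde u^a$. The bounds \eqref{mom} hold for $\tilde u^a$ too. Together with the choice of $\tau$, they make $a^{-2}j(\tilde u^a)$ uniformly integrable.

The variable $\zeta_a^2-1$ is bounded in $L^2$ and is a stochastic integral over $[\tau,\tau_a]$. By martingale representation, it tends to zero weakly in $L^2$. Its cofactor in \eqref{c2} belongs to $L^2$. Finally, \eqref{G} and Theorem \ref{exp} give $\E j(\tilde u^a)\ge-K\lambda a^2$, with $K$ independent of $a$ and $\lambda$. Let $a\downarrow0$ and then $\lambda\downarrow0$. Since $B$ is arbitrary,
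\begin{equation}\label{key}
D(\tau)+\tfrac12\cQ_\tau^{\theta_0}(\delta\sigma(\tau,v),y)\ge0\qquad\text{a.s.}
\end{equation}
By density this holds for all responses.

\emph{Step 4. Conclusion.} The same argument without a spike, using $u^a(s)=\hat u(s,ay(s))$, gives $\cQ_0^{\theta_0}(0,y)\ge0$. For $0<\theta<\theta_0$, Theorem \ref{solv} now provides a solution. Since $\cQ^\theta\ge\cQ^{\theta_0}$, relations \eqref{value} and \eqref{key} give the inequality in \eqref{max} for the fixed $v$. For $\theta=0$, take $y=0$ and use \eqref{sq}. Now let $v$ run through a countable dense subset of $U$. The set $U\setminus U(s)$ is relatively open, so continuity gives \eqref{max} on it. On $U(s)$, \eqref{max} follows from (H3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Proposition \ref{nec} with $\theta_0=1$ and $\e=0$.

\emph{Necessity in} (ii). Assume \eqref{growth}. Part (i) with $\theta=0$ gives $\delta H\ge-K$. So, by Theorem \ref{exp} and \eqref{energy},
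\[
J(u)-J(\bar u)\ge\E\int_0^T\Gamma^uds-K\E\rho(u)^2,\qquad u\in\cN(\pi^2).
\]
Take a convex combination of this inequality, with a small coefficient, and \eqref{growth}. This gives \eqref{G} on $\cN(w+\pi^2)$ with some $\theta_0>1$ and $\e>0$. Apply Proposition \ref{nec} with $1<\theta<\theta_0$.

\emph{Sufficiency in} (ii). Let $(P,\Lambda)$, $\theta>1$ and $\e>0$ be given. For $\lambda\in(0,1]$, let $w$ be the weight of Theorem \ref{track} plus $(\pi^2+|\Lambda|^2)/\lambda^2$. Fix $u\in\cN(w)$. Write $\cD=\cD(u)$, let $y$ be the response of Theorem \ref{track}, and put
\[
z(t)=\int_0^t\mu^uds-\int_0^tMy\,dN.
\]
Let $x$ and $F$ be as in \eqref{acc}, with $\tau=0$, $\xi=0$ and $\gamma=\gamma^u$. Theorem \ref{track}, Lemma \ref{margin}, \eqref{var} and \eqref{fwd} give
\begin{equation}\label{s1}
\begin{gathered}
\E\Big[\rho(u)^2+\Big(\int_0^T|My|dN\Big)^2+\Var(z)^2+\sup|x|^2\Big]\le K\cD,\\
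\E\big[\sup|z|^2+\sup|x^u-x|^2\big]\le K\lambda\cD.
\end{gathered}
\end{equation}
Here and below, $K$ depends on neither $u$ nor $\lambda$. Replacing $x^u$ by $x$ in \eqref{cJ}, we obtain
\begin{equation}\label{s2}
\Big|\cJ(u)-\tfrac12\E F-\E\int_0^T\delta H(s,u)ds-\E\int_0^T\la\Pi_sx,d[z]_2\ra\Big|\le K\sqrt\lambda\,\cD.
\end{equation}

To estimate the last integral, divide $[0,T]$ into $l$ equal intervals and freeze $\Pi_s$ at the left end of each. By \eqref{Pi} and \eqref{s1}, the error is at most $Kl^{1/2-\alpha}\cD$. Then integrate by parts on each interval. The stochastic integrals have mean zero. By \eqref{s1}, the other terms contribute at most $K\sqrt\lambda\,\cD$ per interval. With $l=\lceil\lambda^{-1/4}\rceil$, this gives
\begin{equation}\label{s3}
\Big|\E\int_0^T\la\Pi_sx,d[z]_2\ra\Big|\le o(1)\cD,
\end{equation}
where $o(1)\to0$ as $\lambda\downarrow0$, uniformly in $u\in\cN(w)$.

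Now use \eqref{sq}. Its $dN$ integrand is at least $-|y|_M^2/\theta$. The choice of $w$ gives $\int_0^T(1+|\Lambda|^2)\chi^uds\le\lambda^2$, and so
\[
\E\int_0^T|\la(PC+\Lambda)x,\gamma^u\ra|ds\le K\lambda\,\E\Big[\sup|x|\Big(\int_0^T\chi^uds\Big)^{1/2}\Big]\le K\lambda\cD.
\]
Together with \eqref{t1}, this yields
\[
\tfrac12\E F\ge\E\int_0^T\Big[\tfrac12\la P\gamma^u,\gamma^u\ra-\frac1\theta\Gamma^u\Big]ds-K\lambda\cD.
\]
Combine this with \eqref{s2}, \eqref{s3}, \eqref{max} and Theorem \ref{exp}:
\[
J(u)-J(\bar u)\ge\E\int_0^T\Big[\Big(1-\frac1\theta\Big)\Gamma^u+\e\chi^u\Big]ds-o(1)\cD.
\]
For small $\lambda$, the right-hand side is at least a positive multiple of $\cD$. Lemma \ref{margin} gives \eqref{growth}.
\end{proof}

\subsection{The case of SDEs and other special cases}

If $\varphi$, $b$ and $\sigma$ do not depend on $t$, all the proofs apply with $\bH=\R^n$ and $\Pi_s=I$. For switching between two points, \eqref{MdN} turns \eqref{Ric} into \eqref{intro}.

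If the diffusion is uncontrolled, then $U(s)=U$ and \eqref{max} follows from (H3). Quadratic growth is then equivalent to solvability of \eqref{Ric} for some $\theta>1$. This is a Jacobi condition for stochastic switching controls.

If $U$ is finite and its points have pairwise different diffusion coefficients, then (H3)--(H4) hold with $N=0$. The uniformly strict form of the inequality in \cite{WY} is then necessary and sufficient for \eqref{growth}.

Since random coefficients are allowed, the theorem also applies to the multi-person games of \cite{WY}. At an open-loop Nash equilibrium, one freezes the controls of the other players. Part (i) then holds for each player whose problem satisfies (H1)--(H4).

\subsection{Two examples}

\begin{example}\label{ex1}
Let $n=1$, $U=\{0,1\}^2$ and $\bar u=(\one_{\{W<0\}},0)$. For a Lipschitz kernel $k$ and constants $c,r$, consider
\[
X(t)=\int_0^tk(t-s)\big[(u_1-\bar u_1)ds+u_2dW\big],\qquad
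J(u)=\E\Big[\frac c2X(T)^2+\int_0^T(Wu_1+ru_2)ds\Big].
\]
Then $\bar X=0$ and $p=q=0$. Proposition \ref{loc} applies with $\Sigma=W$, and $L$ is the Brownian local time at zero. With $P=\mathsf p\,\Pi_T^*\Pi_T$, equation \eqref{Ric} becomes
\[
\mathsf p(t)=c-\theta\,\E_t\int_t^Tk(T-s)^2\mathsf p(s)^2dL(s).
\]
Let $f_\theta$ be the maximal continuous solution of the Riccati equation of order $1/2$
\[
f_\theta(t)=c-\theta\int_0^t\frac{k(s)^2f_\theta(s)^2}{\sqrt{2\pi(t-s)}}\,ds.
\]
(In the examples, $\pi$ is the usual constant.) As long as $f_\theta$ exists on $[0,T-t]$, a solution is
\[
\mathsf p(t)=c-\theta\int_t^T\frac{e^{-W(t)^2/(2(s-t))}}{\sqrt{2\pi(s-t)}}\,k(T-s)^2f_\theta(T-s)^2ds,
\]
because this equals $f_\theta(T-t)$ when $W(t)=0$. Its essential infimum is $f_\theta(T-t)$. Since $\E_t[L(t+\eta)-L(t)]\le\sqrt\eta$, a contraction in the supremum norm shows that solutions of \eqref{Ric} are unique on each interval $[t,T]$. So \eqref{Ric} is solvable exactly when $f_\theta$ exists on $[0,T]$. From now on let $k\equiv1$, so that $f_\theta(t)=f_1(\theta^2t)$.

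(a) \emph{A conjugate time.} Let $c<0$ and restrict $U$ to $u_2=0$. By scaling, $f_1$ blows up at time $t_*/c^2$ for an absolute constant $t_*>0$. We have $t_*\le2\pi$, by comparison with the equation in which $t-s$ is replaced by $2\pi/c^2$. For every $T$, the value $\bar u(s)$ is almost everywhere the unique minimizer of the Hamiltonian. Theorem \ref{main} shows that $\bar u$ is locally optimal if $c^2T<t_*$, and is not locally optimal if $c^2T>t_*$.

Growth in the $L^2$ norm of the control fails for every $T$. Indeed, flipping $u_1$ on $\{|W|\le a\}$ changes the cost by $O(a^2)$, whereas $\E\int_0^T|u-\bar u|^2ds$ is of order $a$.

(b) \emph{The maximum condition changes.} Let $c>0$ and $U=\{0,1\}^2$. Now $\cQ^\theta\ge0$ for all $\theta$, so $f_1$ is global by Theorem \ref{solv}. Put $c_*=\min_{[0,T]}f_1<c$. The conditions of Peng and of Wang--Yong reduce to $r\ge-c/2$. By Theorem \ref{main}, $\bar u$ is locally optimal if $r>-c_*/2$, and is not locally optimal if $r<-c_*/2$. For $-c/2<r<-c_*/2$, no change of $u_1$ alone and no change of $u_2$ alone lowers the cost. A spike in $u_2$ followed by a response in $u_1$ does lower it.
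\end{example}

\begin{example}\label{ex2}
Let $U=\{0,1\}$, $X(t)=\int_0^tu\,dW$, $\bar u=0$ and $Z=\one_{\{W(T)>0\}}$. Let
\[
2J(u)=\E\Big[ZX(T)^2+\int_0^T\big(\tfrac1{10}-\E_sZ\big)u\,ds\Big].
\]
Here $N=0$ and \eqref{max} holds with $\e=1/20$, so $\bar u$ has quadratic growth. Put $z=W(T-\eta)/\sqrt\eta$ and $B=\{1\le z\le2\}$, and take $u=\one_B\one_{(T-\eta,T]}$. A Gaussian integration gives
\[
2J(u)=\eta\,\E\Big[\one_B\Big(\frac1{10}-\frac{ze^{-z^2/2}}{\sqrt{2\pi}}\Big)\Big]<0
\]
for every $\eta\in(0,T)$. So Theorem \ref{main}(ii) would be false if only constant weights were allowed.
\end{example}

\section{A Proof of Theorem \ref{exp}}

Fix $u\in\cN(\pi^2/\lambda^2)$. Write $\rho=\rho(u)$, $\chi=\chi^u$ and $d=|u-\bar u|+\chi$. Then $\int_0^T\pi^2d\,ds\le\lambda^2$ and $\rho\le K\lambda$. Let $\xi$ be the difference of the solutions of \eqref{lift} for $u$ and $\bar u$, and let $\xi^*=\sup|\xi|$. For $f=b,\sigma,H$, write $\Delta f=f(s,X,u)-f(s,\bar X,\bar u)$.

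\medskip
\emph{Step 1. The state.} The standard stability estimate for \eqref{lift} gives
\begin{equation}\label{xi}
\E(\xi^*)^j\le K\E\rho^j\le K\lambda^{j-2}\E\rho^2,\qquad j=2,3,4.
\end{equation}
Where $\chi=0$ we have $\sigma(s,\cdot,u)=\sigma(s,\cdot,\bar u)$. So (H1) yields
\begin{align*}
|\Delta b-A\xi-[\mu^u]_1|&\le K\big(|\xi|^2+d|\xi|+\chi\big),\\
|\Delta\sigma-C\xi-\gamma^u|&\le K\big(|\xi|^2+\chi|\xi|\big).
\end{align*}
By \eqref{fwd} and \eqref{xi},
\begin{equation}\label{xix}
\E\sup|\xi-x^u|^2\le K\E\Big[(\xi^*)^4+\lambda^2(\xi^*)^2+\Big(\int_0^T\chi\,ds\Big)^2\Big]\le K\lambda^2\E\rho^2.
\end{equation}

\emph{Step 2. The cost.} It\^o's formula for $\la p,\xi\ra$ gives the exact identity
\[
J(u)-J(\bar u)=\E\big[h(X(T))-h(\bar X(T))-h_x\Pi_T\xi(T)\big]+\E\int_0^T\big[\Delta H-H_x\Pi_s\xi\big]ds.
\]
The first bracket equals $\frac12\la G\xi(T),\xi(T)\ra+O(|\xi(T)|^3)$. The second equals
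\[
\delta H(s,u)+\la[\mu^u]_2,\Pi_s\xi\ra+\tfrac12\la Q\xi,\xi\ra+O\big(\pi|\xi|^3+\pi d|\xi|^2+\pi\chi|\xi|\big).
\]
By \eqref{energy}, the Cauchy--Schwarz inequality and \eqref{xi}, the remainders contribute at most
\[
K\E\Big[(\xi^*)^3+\lambda^2(\xi^*)^2+\lambda\xi^*\Big(\int_0^T\chi\,ds\Big)^{1/2}\Big]\le K\lambda\E\rho^2.
\]
Finally, replace $\xi$ by $x^u$ in the other terms. By \eqref{xix}, \eqref{energy} and $\int_0^T|\mu^u|ds\le K\rho$, this changes the expectation by at most $K\lambda\E\rho^2$. The result is $\cJ(u)$. \qed

\section{Concluding Remarks}

At a switching control, the linear second order adjoint equation leaves out a term of the same order as those it keeps. Under (H1)--(H4), restoring this term gives a stronger maximum principle and a notion of conjugate time. It also gives a sufficient condition that differs from the necessary one only in strictness.

Three situations are not covered. The first is that of singular kernels, for which $\Pi_sx$ need not be continuous in $s$. The second is that of measures $dN$ with atoms, which arise at isolated switching times. The third concerns diffusion coefficients that vary continuously with the control near $\bar u$. In that case part (i) of Theorem \ref{main} still applies, but the growth \eqref{growth} cannot hold, so part (ii) gives no sufficient condition.

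\end{document}
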